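# Structure learning in less than $2^d$ time: Exact algorithms, forgetting, and sparse networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming finds an optimal Bayesian network on $d$ nodes in $2^d\,\mathrm{poly}(d)$ time, a bound that has stood for two decades. For networks of bounded degree, the known exponential improvement requires the user to supply a sparse graph of permitted edges. We show that it suffices for the *answer* to be sparse. For every $\Delta$ there is an $\varepsilon>0$ and a deterministic $O(2^{(1-\varepsilon)d})$-time algorithm that, for any decomposable score, returns a DAG scoring at least as well as every DAG of maximum degree $\Delta$. In particular, it finds a global minimizer whenever one of bounded degree exists. It uses polynomially many score evaluations and no assumption on the data. The guarantee extends to heavy-tailed out-degrees and to any fixed number of unrestricted hubs. A second algorithm covers networks of bounded in-degree that exclude a fixed minor. Under the strong exponential time hypothesis, $\varepsilon$ must tend to zero as the degree grows.

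## 1 Introduction

Score-based structure learning asks for the directed acyclic graph (DAG) that best fits a dataset. The problem is NP-hard [3], and methods with guarantees are of two kinds. Greedy methods are fast, but rely on assumptions such as faithfulness [4] or equal error variances. Exact methods work for every score, but in the worst case visit all $2^d$ subsets of the variables.

Rajendran, Kivva, Gao and Aragam [21] connected the two by viewing both as searches for a vertex ordering. Their greedy forward-backward search (GFBS) uses $O(d^2)$ score evaluations and provably reaches a global minimum in linear models with equal variances. They ask for weaker conditions under which it does so. Behind this lies a broader question: what must be assumed in order to minimize a score without examining every subset?

We show that no distributional assumption is needed, provided that the optimal network is sparse. The difficulty is that sparsity is then a property of the unknown solution, and not of the input. Every pair of variables remains a candidate edge, and the local scores are arbitrary real numbers.

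**Contributions.**

- We break the $2^d$ barrier for arbitrary decomposable scores when the optimum has bounded degree. The result also allows heavy-tailed out-degrees and a fixed number of hubs (Theorem 4.2).
- For in-degree $k$ and out-degree $\Delta$, we give a randomized algorithm with the explicit running time $2^{d-\Omega(d/(k4^k\Delta))}$, up to polynomial factors. Here $\Delta$ may grow with $d$ (Theorem 4.5).
- For networks of in-degree $k$ with small separators, we obtain time $2^{kd/(k+1)+o(d)}$ with no condition on out-degrees. This includes polytrees, planar networks and networks of bounded treewidth (Theorem 4.6).
- Under the strong exponential time hypothesis (SETH), no single base below $2$ works for all degree bounds (Theorem 5.1).

Each algorithm matches or beats the best DAG in the stated class, but its output need not belong to that class. The algorithms do not certify that a sparse global minimizer exists. We also do not settle the problem for all DAGs of bounded in-degree; Section 6 describes the remaining case.

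**Previous work.** The $2^d$ dynamic program appears in [16, 19, 22, 23]. Perrier, Imoto and Miyano [20] accelerate it when a *super-structure*, meaning an undirected graph containing all permitted edges, is given. If that graph has bounded degree, their approach and the bound on connected sets in [2] give a base below $2$. This is the closest earlier result, and we remove its need for a super-structure.

Other restrictions on the input are studied in [8]. For optimization within a prescribed graph class, see [17] on bounded treewidth and [12] on polytrees. Harviainen, Rychkova and Koivisto [11] beat $2^d$ with quantum algorithms, and prove a SETH lower bound for classical algorithms with unrestricted parent sets. Theorem 5.1 is a bounded-degree counterpart of their lower bound.

Several ingredients come from elsewhere. Pruning prefixes by exchange arguments is used for scheduling in [6]. Random bipartitions are used to avoid balanced subsets in algorithms for set cover, such as [18]. Our backward step is the removal of a pebble in the pebble game [13]. The counting argument uses restriction to a dense subcube, as in [9], and an identity in the style of Clarkson and Shor [5].

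## 2 Background

Let $V=[d]$. A score is *decomposable* if $S(W)=\sum_{v\in V}S_v(\mathrm{pa}_W(v))$ for real-valued local scores $S_v$. The task is to solve

$$\min_{W\in\mathsf{DAG}} S(W).\tag{1}$$

Examples include BIC, BDeu and the Bregman scores of [21], with or without an edge penalty. We count score evaluations, additions and comparisons at unit cost. For rational scores, the bit complexity is larger by a polynomial factor.

**Exact algorithms.** Given a vertex ordering, each vertex independently takes its best parent set among its predecessors. Problem (1) is therefore a shortest path problem from $\emptyset$ to $V$ in the lattice of subsets. Sets whose size is far from $d/2$ are exponentially rare, so the cost lies in crossing the middle of the lattice.

**Motivation.** The dynamic program remembers every vertex it has placed. Suppose that a placed vertex will not be used as a parent again. Then we may forget it and place it a second time at the very end, where it can take its favourite parent set at no extra cost. Forgetting a linear number of suitably chosen vertices moves the path into an exponentially small family of sets. Our main task is to prove that the prefixes at which this is impossible also form an exponentially small family.

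**Notation.** Fix $k\ge1$. An *option* of $v$ is a subset of $V\setminus\{v\}$ of size at most $k$. Rank the options by increasing $S_v$, breaking ties in a fixed way. Let $b_v(A)$ be the best option contained in $A$, and let $t_v=b_v(V)$. Define the costs

$$c_v(P)=S_v(P)-S_v(t_v)\ge0,\qquad c(W)=\sum_v c_v(\mathrm{pa}_W(v)).$$

On DAGs of in-degree at most $k$, the functions $c$ and $S$ differ by a constant. We write $x_+=\max(x,0)$, and $O^*$ hides factors polynomial in $d$ when the parameters are fixed.

## 3 The forgetful search algorithm

The *search graph* has a node for each $A\subseteq V$ and two kinds of arcs:

- **Forward:** $A\to A\cup\{v\}$ for $v\notin A$, with length $c_v(b_v(A))$.
- **Backward:** $A\to A\setminus\{v\}$ for $v\in A$, with length $0$.

Backward arcs do not create false solutions.

**Lemma 3.1.** *A walk of length $\lambda$ from $\emptyset$ to $V$ yields a DAG of in-degree at most $k$ and cost at most $\lambda$.*

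Call $D\subseteq V$ *free* if it can be ordered $u_1,\dots,u_m$ so that $u_j\notin t_{u_i}$ whenever $j>i$. Subsets of free sets are free.

**Lemma 3.2.** *Every $U\subseteq V$ contains a free set of size at least $|U|/(k+1)$, which can be found greedily. If $D$ is free, there is a forward walk of length zero from $V\setminus D$ to $V$.*

We next describe the prefixes at which forgetting may fail. An option $P$ of $v$ is *relevant* for $A$ if $P=b_v(A\cup P)$. These are the options that $v$ could select after further vertices have been added to $A$.

**Definition 3.3.** Fix $X\subseteq V$, $\Delta\ge1$ and $\eta\in(0,1)$. A set $A$ is *crowded* if there are probability distributions $q_v$, for $v\notin A$, on the options of $v$ relevant for $A$, whose loads

$$\ell(u)=\sum_{v\notin A}\ \sum_{P\ni u}q_v(P)$$

satisfy

$$\sum_{u\notin A\cup X}(\ell(u)-\Delta)_+\le\eta d,\tag{2}$$

$$\sum_{u\in A}(1-\ell(u))_+\le\eta d.\tag{3}$$

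Condition (3) says that the unplaced vertices can use almost all of $A$ as parents. Condition (2) says that they can do so without creating unplaced hubs outside $X$. Crowdedness is a linear feasibility problem of polynomial size, so it can be tested in polynomial time.

For signs $\sigma\in\{\pm1\}^V$, write $\sigma(A)=\sum_{v\in A}\sigma_v$. Let $\mathcal H$ consist of the vectors $\sigma_v=(-1)^{\langle a,v\rangle}$, where $v$ is written in binary and $a$ ranges over $\{0,1\}^{\lceil\log_2(d+1)\rceil}$. Then $|\mathcal H|\le2d$, and for uniform $\sigma\in\mathcal H$,

$$\mathbb E\,\sigma(A)^2=|A|.\tag{4}$$

> **Algorithm 1: Forgetful search**
>
> **Input:** local scores and parameters $k,r,\Delta,\eta,\beta$.
>
> For each $X\subseteq V$ with $|X|\le r$, and each $\sigma\in\mathcal H$ with $|\sigma(V)|\le\beta d/2$:
>
> 1. List the family $\mathcal R$ of sets reachable from $\emptyset$ by forward arcs through crowded sets only.
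> 2. Store the family $\mathcal N$ of sets within Hamming distance $\lceil\beta d\rceil+1$ of a member of $\mathcal R\cup\{V\}$.
> 3. Run Dijkstra's algorithm from $\emptyset$ to $V$ on the search graph restricted to $\mathcal N\cup\{A:\sigma(A)\le-\beta d/2\}$.
>
> **Output:** the DAG given by Lemma 3.1 for the shortest walk found, or the empty DAG if no walk is found.

**Computational complexity.** The algorithm evaluates $O(d^{k+1})$ local scores. Membership in the family of Step 3 takes one dictionary lookup and one sum. Up to polynomial factors, the running time is therefore the number of crowded sets times the volume of a Hamming ball, plus the number of sets with $\sigma(A)\le-\beta d/2$.

**Comparison to GFBS.** GFBS follows a single forward path and then deletes edges. Algorithm 1 keeps many paths, and its backward steps delete vertices from the search state while leaving the network built so far intact.

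## 4 Global optimality via sparsity

### 4.1 Bounded degree and a fixed number of hubs

**Definition 4.1.** A DAG $W$ is *$(k,r,\Delta,\eta)$-sparse* if its in-degree is at most $k$ and there is a set $X$ of at most $r$ vertices such that

$$\sum_{u\notin X}(\mathrm{outdeg}_W(u)-\Delta)_+\le\eta d.$$

A DAG of maximum degree $\Delta$ is $(\Delta,0,\Delta,0)$-sparse. The set $X$ allows, for example, a class variable that is a parent of every feature. Heavy tails are allowed too. If $\sum_{u\notin X}\mathrm{outdeg}_W(u)^{1+a}\le Cd$ for some $a>0$, then the displayed condition holds for $\Delta\ge(C/\eta)^{1/a}$.

**Theorem 4.2.** *For all $k\ge1$ and $r\ge0$ there is an $\eta>0$ with the following property. For every $\Delta\ge1$ there are $\beta,\varepsilon>0$ such that, for all sufficiently large $d$ and every decomposable score, Algorithm 1 runs in time $O(2^{(1-\varepsilon)d})$ and returns a DAG $\widehat W$ of in-degree at most $k$ with*

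$$S(\widehat W)\le S(W)\qquad\text{for every $(k,r,\Delta,\eta)$-sparse DAG }W.$$

The finitely many smaller values of $d$ are handled by ordinary dynamic programming.

**Corollary 4.3.** *If some global minimizer of (1) is $(k,r,\Delta,\eta)$-sparse, with $\eta$ as above, then (1) can be solved exactly in time $O(2^{(1-\varepsilon)d})$. In particular, this holds whenever some minimizer has bounded degree.*

The main step is the following counting lemma.

**Lemma 4.4.** *For all $k\ge1$ and $r\ge0$ there is an $\eta\in(0,1)$ such that, for every $\Delta\ge1$, there is a $\kappa\in(0,1)$ with the following property. For all sufficiently large $d$, all local scores and all $X$ with $|X|\le r$, at most $2^{(1-\kappa)d}$ sets are crowded.*

Proofs are in Appendices B and C. Two remarks explain the argument and its use.

1. For a uniformly random set $A$, a vertex has at most $2^k$ relevant options in expectation, however its options are ranked. Enlarging $A$ can only make options irrelevant. A correlation inequality then shows that, on average, linearly many members of $A$ occur in no relevant option of an unplaced vertex. Condition (2) lets us turn this average into an exponential bound.
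2. The theorem applies directly to empirical scores. If every estimated local score of an option is within $\xi$ of its population value, then $S(\widehat W)\le S(W)+2d\xi$ for every sparse $W$.

### 4.2 An explicit rate

Without hubs, a few greedy probes give much better constants.

**Theorem 4.5.** *Fix $k\ge1$, and let $\Delta\ge1$, possibly depending on $d$. There is a randomized algorithm with running time $O^*(2^{(1-\varepsilon)d})$, where*

$$\varepsilon=\frac{1}{512\,(k+1)\,4^k\,\Delta}.$$

*For every decomposable score, with probability at least $1/2$, it returns a DAG scoring at least as well as every DAG of in-degree at most $k$ and out-degree at most $\Delta$.*

Repetition reduces the failure probability exponentially. The speedup is superpolynomial whenever $\Delta=o(d/\log d)$.

### 4.3 Networks with small separators

Call a DAG *$s$-separable* if deleting at most $s$ vertices from its skeleton leaves components of size at most $s$.

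**Theorem 4.6.** *For every decomposable score and all $k,s\ge1$, one can deterministically find, in time $2^{kd/(k+1)}d^{O(ks)}$, a DAG scoring at least as well as every $s$-separable DAG of in-degree at most $k$.*

*In particular, for fixed $k$ and $t$, time $2^{kd/(k+1)+o(d)}$ suffices to match every DAG of in-degree at most $k$ whose skeleton has no $K_t$ minor.*

Theorems 4.5 and 4.6 are proved in Appendices D and E.

## 5 A lower bound

SETH asserts that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$.

**Theorem 5.1.** *Assume SETH. For every $\varepsilon>0$ there is a $\Delta$ such that no $O(2^{(1-\varepsilon)d})$-time algorithm always returns a DAG scoring at least as well as every DAG of maximum degree $\Delta$.*

The proof is in Appendix F. Under SETH, Theorems 4.2 and 5.1 determine the qualitative behaviour of the bounded-degree problem: the best base is below $2$ for each degree bound, and tends to $2$ as the bound grows.

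## 6 Discussion

Sparsity of the optimum is enough to make global score optimization exponentially faster than dynamic programming. This needs no super-structure, faithfulness or equal Bregman information. The results concern worst-case complexity, and the constants in Theorem 4.2 are far too small for practical use.

Two problems remain. The first is to cover every DAG of bounded in-degree. Our theorems leave out networks that lack small separators and have a constant fraction of their edges leaving unboundedly many vertices of unbounded degree. For such networks, condition (2) can fail.

The second is to force the output to obey the degree bound when a denser DAG scores better. With in-degree and out-degree one, this already contains the shortest Hamiltonian path problem with arbitrary weights.

# Supplementary material

## A Proofs for Section 3

*Proof of Lemma 3.1.* Give each vertex $v$ the parent set $b_v(A)$, where $A\to A\cup\{v\}$ is the first arc of the walk that adds $v$. Every member of $A$ was first added earlier, so the resulting graph is acyclic. Its cost is the total length of these first additions. All other arcs have nonnegative length. ∎

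*Proof of Lemma 3.2.* Repeatedly select a remaining $u\in U$ and delete $\{u\}\cup t_u$ from $U$. Each step deletes at most $k+1$ vertices, and the order of selection shows that the selected set is free.

For the second claim, add $u_1,\dots,u_m$ to $V\setminus D$ in order. When $u_i$ is added, all of $t_{u_i}$ is present, so the arc has length zero. ∎

## B Proof of Lemma 4.4

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, called its *core*. Removing the core from each member leaves disjoint *petals*. We use two classical results.

- **Sunflower lemma** [7]. Any family of more than $j!L^j$ distinct sets of size $j$ contains a sunflower with $L+1$ members.
- **Harris's inequality** [10]. Under a product measure on a Boolean cube, the probability of an intersection of increasing events is at least the product of their probabilities.

**Constants.** Put

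$$\Lambda=k2^{k+r},\qquad g=2^{-4\Lambda-2},\qquad \eta=\frac{g}{16(k+1)}.$$

Choose $L\ge2$ large enough that, with $M=(k+1)!\,L^k$,

$$\theta:=M^2(1-2^{-k})^L\le\frac{g}{32k2^r}.$$

Let $N=k2^rM$ and $J=1+4N(N+1)$. Choose $\delta\in(0,1)$ small enough that

$$\zeta:=(1+\delta)^J-1\le\frac{g}{32k2^r}.$$

These constants depend only on $k$ and $r$. Finally, put

$$\kappa=\frac{g\log_2(1+\delta)}{16k(\Delta+1)}.$$

Suppose, for a contradiction, that the family $\mathcal C$ of crowded sets has more than $2^{(1-\kappa)d}$ members.

**Step 1: Restrict to a subcube.** A subcube $Z$ fixes the membership of the vertices in some set $F$. Choose $Z$ to maximize

$$\frac{|\mathcal C\cap Z|}{|Z|}\,(1+\delta)^{-|F|}.$$

Comparison with the whole cube gives $(1+\delta)^{-|F|}\ge2^{-\kappa d}$, and hence

$$|F|\le\frac{gd}{16k(\Delta+1)}.\tag{5}$$

Let $\mu$ be uniform on $\mathcal C\cap Z$, and let $\nu$ be uniform on $Z$. If $Z'\subseteq Z$ fixes $j$ further coordinates, maximality gives $\mu(Z')\le(1+\delta)^j\nu(Z')$. Thus every event $E$ that depends on at most $J$ coordinates outside $F$ satisfies $\mu(E)\le\nu(E)+\zeta$. Applying this also to the complement of $E$ gives

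$$|\mu(E)-\nu(E)|\le\zeta.\tag{6}$$

Let $O$ be the set of vertices in $F\setminus X$ that are fixed to be absent.

**Step 2: Shorten the option lists.** Fix $v\notin F$ and $T\subseteq X$. List, in rank order, the options $P$ of $v$ with $P\cap X=T$ and $P\cap O=\emptyset$. Replace each by its *trace* $P\setminus(F\cup X)$, and keep only the first occurrence of each trace. Call the resulting list $\mathcal L_{v,T}$.

A member $Q$ of a list is *exposed* at $A$ if no earlier member is contained in $A\cup Q$.

Suppose that $A\in Z$ and that $P$ is relevant for $A$, with $P\cap X=T$ and $P\cap O=\emptyset$. We claim that its trace $Q$ is exposed in $\mathcal L_{v,T}$. Otherwise an earlier trace $Q'\subseteq A\cup Q$ comes from an option $P'$ ranked better than $P$, and

$$P'\subseteq T\cup Q'\cup\bigl(F\setminus(X\cup O)\bigr)\subseteq A\cup P.$$

This contradicts relevance.

Now scan $\mathcal L_{v,T}$ in order. Discard $Q$ if some $L$ previously kept sets form a sunflower whose core is contained in $Q$. Otherwise keep $Q$. Let $\mathcal K_{v,T}$ be the list of kept sets. It contains no sunflower with $L+1$ members, since the last member would have been discarded. Applying the sunflower lemma to each size $0,\dots,k$ gives $|\mathcal K_{v,T}|\le M$.

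For each core used to discard a set, record the sunflower from its first use. The members of this sunflower precede every set discarded using that core. Each core is the intersection of two kept sets, so at most $M^2$ sunflowers are recorded.

Call the list *settled* at $A$ if every recorded sunflower has a petal contained in $A$. In that case no discarded set is exposed. We have therefore shown:

> **(∗)** Suppose that $A\in Z$, that $v\notin F$, and that all lists of $v$ are settled at $A$. Then every relevant option of $v$ that avoids $O$ has a trace that is an exposed member of some $\mathcal K_{v,T}$.

The petals of a sunflower are disjoint and have size at most $k$. So a list is unsettled with $\nu$-probability at most $\theta$. This event depends on at most $kM\le J$ coordinates. Let $w(A)$ count the vertices that have an unsettled list. By (6),

$$\mathbb E_\mu\, w(A)\le2^r(\theta+\zeta)d\le\frac{gd}{16k}.\tag{7}$$

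**Step 3: Many vertices occur in no exposed set.** The event that $Q\in\mathcal K_{v,T}$ is exposed does not depend on the coordinates in $Q$. Therefore

$$\nu(Q\text{ is exposed})=2^{|Q|}\,\nu(Q\text{ is the first member of }\mathcal K_{v,T}\text{ contained in }A).$$

The events on the right are disjoint for different $Q$. So each $\mathcal K_{v,T}$ has at most $2^k$ exposed members in expectation.

Let $R_{vu}$ be the event that $u$ belongs to an exposed member of some $\mathcal K_{v,T}$, and let $p_{vu}=\nu(R_{vu})$. It follows that

$$\sum_u p_{vu}\le k\,2^r\,2^k=\Lambda.\tag{8}$$

Let $K_v$ be the union of all members of all the lists $\mathcal K_{v,T}$. Then $|K_v|\le N$ and $v\notin K_v$. The event $R_{vu}$ is decreasing in $A$, depends only on the coordinates in $K_v$, and is empty unless $u\in K_v$.

For $u\notin F\cup X$, define

$$E_u=\{u\in A\}\cap\bigcap_{v\notin F}\bigl(\{v\in A\}\cup R_{vu}^{\,c}\bigr).$$

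All events in this intersection are increasing, and the one indexed by $v$ has probability $1-p_{vu}/2$. Since $1-p/2\ge2^{-p}$ for $p\in[0,1]$, Harris's inequality gives

$$\nu(E_u)\ge\tfrac12\,2^{-\sum_v p_{vu}}.$$

By (8), at most $d/4$ vertices $u$ have $\sum_vp_{vu}>4\Lambda$. At most $d/4$ vertices lie in more than $4N$ of the sets $K_v$. For large $d$, we also have $|F\cup X|\le d/4$.

At least $d/4$ vertices fall into none of these three groups. For each such $u$, the event $E_u$ depends on at most $J$ coordinates and has $\nu(E_u)\ge2g$. By (6), $\mu(E_u)\ge g$. Writing $n(A)$ for the number of events $E_u$ that hold at $A$, we obtain

$$\mathbb E_\mu\, n(A)\ge gd/4.\tag{9}$$

**Step 4: Crowded sets have few such vertices.** Fix $A\in\mathcal C\cap Z$ and distributions $q_v$ witnessing that $A$ is crowded. Since $1\le(1-\ell(u))_++\ell(u)$, condition (3) gives

$$n(A)\le\eta d+\sum_{u:\,E_u\text{ holds}}\ell(u).$$

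Consider a pair $(v,P)$ with $q_v(P)>0$ that contributes to the last sum. By (∗), it falls into at least one of three cases.

- $v\in F$. These pairs have total weight at most $|F|$.
- $P$ meets $O$. Since $O$ is disjoint from $A\cup X$, condition (2) bounds their total weight by $\sum_{u\in O}\ell(u)\le\Delta|F|+\eta d$.
- $v$ has an unsettled list. These pairs have total weight at most $w(A)$.

Each option has at most $k$ elements, so

$$n(A)\le(k+1)\eta d+k(\Delta+1)|F|+k\,w(A).$$

Taking expectations and using (5) and (7) gives $\mathbb E_\mu\, n(A)\le3gd/16$. This contradicts (9). ∎

## C Proof of Theorem 4.2

Take $\eta$ and $\kappa$ from Lemma 4.4. Choose a rational $\beta$ with

$$0<\beta\le\frac{\eta}{4(k+1)},\qquad h(2\beta)\le\kappa/2,$$

where $h$ is the binary entropy function.

**Running time.** For large $d$, the Hamming balls in Step 2 have radius at most $2\beta d$, so their volume is at most $2^{h(2\beta)d}$. By Lemma 4.4, Steps 1 and 2 take time $O^*(2^{(1-\kappa/2)d})$.

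For uniformly random $A$, the mean of $\sigma(A)$ is $\sigma(V)/2\ge-\beta d/4$. By Hoeffding's inequality, at most $2^de^{-\beta^2d/8}$ sets satisfy $\sigma(A)\le-\beta d/2$. There are polynomially many pairs $(X,\sigma)$. Hence the time bound holds for any positive $\varepsilon<\min(\kappa/2,\beta^2/8)$.

**Correctness.** Fix a sparse DAG $W$, with $X$ as in Definition 4.1. By Lemma 3.1, it suffices to exhibit a walk of length at most $c(W)$ in one of the restricted search graphs.

Let $\emptyset=A_0\subset\dots\subset A_d=V$ be the prefixes of a topological ordering of $W$. For a prefix $A$ and a vertex $v\notin A$, put

$$P_v^A=b_v\bigl(A\cup\mathrm{pa}_W(v)\bigr).$$

This option is relevant for $A$ and costs at most $c_v(\mathrm{pa}_W(v))$. Its members outside $A$ are parents of $v$ in $W$. So the point masses on the options $P_v^A$ satisfy (2).

In particular, $A_0$ is crowded. The set $A_d$ is not crowded, because $\eta<1$. Let $A=A_j$ be the first prefix that is not crowded. Then $A_0,\dots,A_{j-1}\in\mathcal R$, and the point masses at $A$ must violate (3). Thus more than $\eta d$ vertices of $A$ belong to none of the options $P_v^A$. By Lemma 3.2, these vertices include a free set $D_1$ of size at least $4\beta d$.

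We next choose the signs. Mark $D_1$, $V$, and every $\lfloor\beta d/4\rfloor$-th prefix. This marks $O(1/\beta)$ sets. By (4) and Markov's inequality, each marked set $U$ satisfies

$$\Pr_{\sigma\in\mathcal H}\bigl[\,|\sigma(U)|>\beta d/4\,\bigr]\le\frac{16}{\beta^2d}.$$

For large $d$, some $\sigma\in\mathcal H$ avoids all these events. It satisfies $|\sigma(A_i)|\le\beta d/2$ for every $i$. Moreover, $D_1$ contains at least $(4\beta-\beta/4)d/2\ge\lceil\beta d\rceil$ vertices of sign $+1$. Let $D$ consist of exactly $\lceil\beta d\rceil$ of them.

Consider the following walk.

1. Go forward through $A_0,\dots,A_j$.
2. Forget the vertices of $D$.
3. Add the vertices of $V\setminus A$ in topological order.
4. Add back $D$ at zero cost, using Lemma 3.2.

Every set in the first two stages is within distance $|D|+1$ of $\mathcal R$. Every set in the third stage has the form $A_i\setminus D$ with $i\ge j$, and

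$$\sigma(A_i\setminus D)=\sigma(A_i)-|D|\le-\beta d/2.$$

Every set in the fourth stage is within distance $|D|$ of $V$. So the walk lies in the restricted search graph for $(X,\sigma)$.

When $v$ is added in the first stage, $\mathrm{pa}_W(v)$ is present. When $v$ is added in the third stage, $P_v^A$ is present: it avoids $D$, and its members outside $A$ precede $v$. The walk therefore has length at most $c(W)$. ∎

## D Proof of Theorem 4.5

Put

$$p=2^{-(k+1)},\qquad m=\left\lfloor\frac{pd}{16(k+1)\Delta}\right\rfloor,\qquad H_0=\emptyset.$$

For $i=1,\dots,m$, draw $v_i$ uniformly from $V\setminus H_{i-1}$, and set

$$Q_i=b_{v_i}(V\setminus H_{i-1}),\qquad H_i=H_{i-1}\cup Q_i\cup\{v_i\}.$$

The blocks $Q_i\cup\{v_i\}$ are disjoint, and $|H_m|\le(k+1)m\le d/2$.

Say that $A$ *violates* probe $i$ if $Q_i\subseteq A$ and $v_i\notin A$. Let $\mathcal S$ consist of all subsets of $H_m$ and all sets that violate at most $pm/4+1$ probes. The algorithm runs Dijkstra's algorithm on the search graph restricted to $\mathcal S$, and applies Lemma 3.1.

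**Running time.** A uniformly random set violates the probes independently, each with probability at least $p$. If $pm\ge4$, then $pm/4+1\le pm/2$, and the Chernoff bound shows that at most $2^de^{-pm/8}$ sets violate so few probes. If $pm<4$, then $2e^{-pm/8}>1$. In both cases,

$$|\mathcal S|\le2^{d/2}+2\cdot2^de^{-pm/8}=O(2^{(1-\varepsilon)d}),$$

because $pm/8\ge\varepsilon d-1$.

**Correctness.** Let $W$ be a best DAG of in-degree at most $k$ and out-degree at most $\Delta$. Call probe $i$ *spoiled* if $\mathrm{pa}_W(v_i)$ meets $H_{i-1}$.

The set $H_{i-1}$ has at most $\Delta(k+1)m\le pd/16$ children in $W$, and $v_i$ is drawn from at least $d/2$ vertices. So each probe is spoiled with probability at most $p/8$. By Markov's inequality, with probability at least $1/2$, at most $pm/4$ probes are spoiled. Assume this event.

For an unspoiled probe, $c_{v_i}(Q_i)\le c_{v_i}(\mathrm{pa}_W(v_i))$. Build a forward walk from $\emptyset$ by the following rule. If the current set violates an unspoiled probe $i$, add $v_i$. Otherwise, add the first missing vertex in a fixed topological ordering of $W$. Each vertex costs at most what it costs in $W$, so the walk has length at most $c(W)$.

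The walk begins by repairing the unspoiled probes with $Q_i=\emptyset$, and it stays inside $H_m$ while doing so. Because the blocks are disjoint, a repair creates no new violation. Any other addition creates at most one, which is repaired immediately if it is unspoiled. Every later set therefore violates at most $pm/4+1$ probes, and the walk stays in $\mathcal S$. ∎

## E Proof of Theorem 4.6

Use Lemma 3.2 to find a free set $I$ with $|I|\ge d/(k+1)$. Enumerate all choices of the following data:

- a set $X$ with $|X|\le s$;
- an option $P_x$ for each $x\in X$;
- an ordering of $X^+=X\cup\bigcup_{x\in X}P_x$ in which each $P_x$ precedes $x$.

There are $d^{O(ks)}$ choices. Fix one.

A *piece* is a set $Y\subseteq V\setminus X$ of size at most $s$, together with an ordering of $Y\cup X^+$ that extends the ordering of $X^+$. Each $v\in Y$ takes its best option among its predecessors in this ordering. The cost of the piece is the sum of these options' costs. There are $d^{O(ks)}$ pieces.

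Put $U=(V\setminus X)\setminus(I\setminus X^+)$. Find a cheapest collection of pieces covering $U$, with overlaps allowed, by the recurrence

$$C(\emptyset)=0,\qquad C(U')=\min_{\text{pieces }Y\text{ meeting }U'}\bigl\{\mathrm{cost}(Y)+C(U'\setminus Y)\bigr\}.$$

Since $|U|\le kd/(k+1)+(k+1)s$, this takes time $2^{kd/(k+1)}d^{O(ks)}$. The *value* of the choice is $C(U)+\sum_{x\in X}c_x(P_x)$.

**Every choice yields a DAG of cost at most its value.** Assign increasing real times to $X^+$ according to its ordering. In each selected piece, extend these times to $Y\cup X^+$ consistently with that piece's ordering.

Give each covered vertex the time and the parent set of its earliest copy, and give each $x\in X$ the parent set $P_x$. Every vertex of $X^+\setminus X$ is covered, because it lies in $U$. So every parent has been assigned a time, and that time is strictly smaller than its child's. The graph is therefore acyclic.

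The remaining vertices form a subset of $I$. Append them at zero cost by Lemma 3.2. Discarding duplicate copies cannot increase the cost, since costs are nonnegative.

**Some choice has value at most $c(W)$.** Let $W$ be $s$-separable with in-degree at most $k$. Choose its separator as $X$, its parent sets as the $P_x$, and the ordering of $X^+$ induced by a topological ordering of $W$.

The components of $W-X$, with the orderings induced by the same topological ordering, are pieces that cover $V\setminus X$. A vertex in a component $Y$ has all its parents in $Y\cup X$. Hence the value of this choice is at most $c(W)$, and returning the DAG for the best choice proves the first claim.

**Excluded minors.** By [1], a $K_t$-minor-free graph on $m$ vertices has a set of at most $t^{3/2}\sqrt m$ vertices whose removal leaves components of size at most $2m/3$. Apply this in rounds to every component with more than $d^{2/3}$ vertices.

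There are $O(\log d)$ rounds. In a round with component sizes $m_i$, the number of vertices removed is at most

$$t^{3/2}\sum_i\sqrt{m_i}\le t^{3/2}d^{-1/3}\sum_i m_i\le t^{3/2}d^{2/3}.$$

We may therefore take $s=O_t(d^{2/3}\log d)$, and then $d^{O(ks)}=2^{o(d)}$. ∎

## F Proof of Theorem 5.1

We use the sparsification lemma [14, 15]. For all $q$ and $\alpha>0$ there is a $C$ such that a $q$-CNF on $n$ variables can be written, in time $O^*(2^{\alpha n})$, as a disjunction of at most $2^{\alpha n}$ $q$-CNFs in which each variable occurs in at most $C$ clauses.

Suppose that one $\varepsilon\in(0,1)$ works for every $\Delta$. Put $\alpha=\varepsilon/6$ and $m=\lceil\alpha n\rceil$, and consider one sparsified formula.

Split its clauses into $m$ groups of size at most $\lceil C/\alpha\rceil$. Let $Y_j$ be the set of variables in group $j$, and let $n_x$ be the number of sets $Y_j$ that contain $x$. Split the variables into $m$ batches of size at most $\lceil1/\alpha\rceil$. Put $B=2\sum_j|Y_j|$.

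The vertices of the learning problem are the $n$ variables together with $y_1,\dots,y_m,z_1,\dots,z_m$. The permitted parent sets are as follows, with $y_0$ omitted.

| Vertex | Parent set | Local score |
|---|---|---|
| variable $x$ | $\emptyset$ | $2n_x$ |
| variable $x$ in batch $j$ | $\{z_j\}$ | $0$ |
| $y_j$ | $\{y_{j-1}\}\cup Z$, for $Z\subseteq Y_j$ | $2\lvert Y_j\setminus Z\rvert+e_j(Z)$ |
| $z_1$ | $\{y_m\}$ | $0$ |
| $z_j$, $j>1$ | $\{z_{j-1}\}$ | $0$ |

Here $e_j(Z)=0$ if setting exactly the variables of $Z$ to true satisfies group $j$, and $e_j(Z)=1$ otherwise. Every other parent set has score $B+1$. A DAG that uses only permitted sets has maximum degree bounded in terms of $q$ and $\alpha$.

Consider such a DAG. Let $T$ be the set of variables with no parent, and let $Z_j$ be the set chosen by $y_j$. A variable in $Z_j\setminus T$ would lie on a directed cycle, so $Z_j\subseteq T$. The score is therefore

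$$\sum_j\bigl(2|Y_j\cap T|+2|Y_j\setminus Z_j|+e_j(Z_j)\bigr)=B+\sum_j\bigl(2|(Y_j\cap T)\setminus Z_j|+e_j(Z_j)\bigr).$$

If this is at most $B$, then $T$ is a satisfying assignment. Conversely, a satisfying assignment $T$ gives a DAG of score $B$ by taking $Z_j=Y_j\cap T$. A DAG with a parent set that is not permitted scores more than $B$.

The assumed algorithm thus decides the sparsified formula using $d=n+2m$ vertices. The total time for $q$-SAT is

$$O^*\bigl(2^{\alpha n+(1-\varepsilon)(1+2\alpha)n}\bigr)\le O^*\bigl(2^{(1-\varepsilon/2)n}\bigr).$$

This holds for every $q$, which contradicts SETH. ∎
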